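# THE LIMITING OPERATING CHARACTERISTIC OF AN ARBITRARY SIGNAL ENSEMBLE IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limiting distribution of the likelihood ratio is found for an arbitrary sequence of finite-dimensional signal ensembles in white Gaussian noise. Along a subsequence, and at all but countably many values of the energy scale, the signals divide into two parts. One is detected perfectly. The likelihood ratio of the other converges in law to the total mass of a Gaussian multiplicative chaos, whose kernel is a conditional cumulant generating function of the cross correlation of two signals.

Strictly below the detection threshold, the limiting operating characteristic is therefore determined by the cross correlations of independently drawn signals. The characteristic can then be estimated from a sample whose size depends on the accuracy and on the margin below threshold, but not on the dimension or size of the ensemble. The normal curve of Peterson and Birdsall is the case of a constant kernel. The theory does not locate the threshold and gives no rate of convergence.

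## 1. CONCEPTS AND PRINCIPAL RESULTS

### 1.1 Introduction

How well a signal can be detected depends on how much about it is unknown. Peterson and Birdsall [1] reduced this question to finding the distribution of the likelihood ratio under noise alone. They found it for a few ensembles and proposed a log-normal approximation for others. A pulse of unknown phase with a continuously distributed starting time was already beyond their methods.

The same random variable is the normalized partition function of a Gaussian disordered system. Later work has approached it in three ways.

- Normal limits for its logarithm have been proved model by model [2, 3, 4, 5].
- Limits that need not be normal have been obtained when the models themselves converge [9, 10]. The closest result is Shamov's approximation theorem [9], which assumes that the Gaussian fields converge on a fixed parameter space and that their kernels converge in measure.
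- Nagda and Wein [6] showed, under two additional hypotheses on the ensemble, that the best operating characteristic is either perfect or that of a low-degree polynomial. They do not identify the latter curve in general.

This paper identifies the limit without any assumption on the form of the ensembles.

### 1.2 Ensembles and Operating Characteristics

An *ensemble* is a probability measure $\mu$ on a finite-dimensional Euclidean space. The noise $Z$ is a standard Gaussian vector with law $\gamma$. The receiver input is either $Z$ or $\sqrt t\,S+Z$, where $S\sim\mu$ is independent of $Z$ and $t>0$ is the energy scale. Thus $t|s|^2$ is the quantity $2E/N_0$ of [1]. For a set $A$ of signals put

$$\ell_t[A](x)=\int_A \exp\Big(\sqrt t\,\langle s,x\rangle-\tfrac t2|s|^2\Big)\,\mu(ds). \tag{1.1}$$

The likelihood ratio $\ell_t$ is this integral taken over all signals. Its laws and norms always refer to noise alone.

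For a random variable $X\ge0$ with $EX\le1$, define

$$\Psi_X(\alpha)=\inf_{\beta\ge0}\big\{\beta\alpha+1-E\min(X,\beta)\big\}. \tag{1.2}$$

By the Neyman–Pearson lemma, $\Psi_t:=\Psi_{\ell_t}$ is the optimum operating characteristic. It gives the greatest probability of detection at false alarm probability $\alpha$. When $EX<1$, the missing mass represents signals detected without any false alarms.

A sequence of ensembles $\mu_n$ is *below threshold at $t$* if, for some $T>t$,

$$\lim_{\alpha\downarrow0}\ \limsup_{n\to\infty}\Psi_{n,T}(\alpha)=0. \tag{1.3}$$

This is contiguity at scale $T$. A bound on $E\ell_{n,T}^2$ implies it, but is not required.

### 1.3 Patterns of Correlation

Draw $S_1,S_2,\dots$ independently from $\mu$. The *correlation array* of $\mu$ is $R_{ij}=\langle S_i,S_j\rangle$, $i<j$. The energies $|S_i|^2$ are left out, and they may tend to infinity.

A *pattern* $(U,m,\Lambda)$ is a standard Borel probability space $(U,m)$ together with a measurable family of laws $\Lambda_{uv}=\Lambda_{vu}$ on $[-\infty,\infty]$. It generates an array in two stages. Labels $u_i$ are drawn independently from $m$. Then the $R_{ij}$ are drawn independently from $\Lambda_{u_iu_j}$. This is the Aldous–Hoover description of an exchangeable array [18].

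### 1.4 Limit Ensembles

Let $(U,m)$ be a standard Borel measure space of mass at most one. Let $\xi=(\xi_a)$ be a sequence of independent standard Gaussian variables. A sequence $Y=(Y_a)$ of functions on $U$ is a *limit ensemble with kernel $K$* if two conditions hold.

1. There are sets $V_j$ increasing to almost all of $U$ such that $Y_a\in L^2(V_j)$ and $\sum_aY_a(u)Y_a(v)$ converges to $K(u,v)$ in each $L^2(V_j\times V_j)$.
2. The measure $\int \mathrm{Law}(\xi+Y(u))\,m(du)$ has a density $\ell^Y$ with respect to the law of $\xi$.

By martingale convergence,

$$\ell^Y=\lim_{r\to\infty}\int\exp\sum_{a\le r}\Big(Y_a(u)\xi_a-\tfrac12Y_a(u)^2\Big)\,m(du). \tag{1.4}$$

This is the total mass of a subcritical Gaussian multiplicative chaos [8, 9]. When $m(U)=1$, the *correlation array* of $Y$ is $(K(u_i,u_j))_{i<j}$.

### 1.5 Results

Every sequence of ensembles has a subsequence whose correlations converge to a pattern, and each label $u$ has a threshold $\tau(u)$. At all but countably many $t$, the signals with $\tau<t$ are detected perfectly in the limit. The others behave as a limit ensemble with kernel

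$$K_t(u,v)=\ln\int e^{tr}\,\Lambda_{uv}(dr). \tag{1.5}$$

This is Theorem 1. Shamov's setting corresponds to each $\Lambda_{uv}$ being a point mass. In general the correlations keep fluctuating, and each of their cumulants contributes a new group of Gaussian coordinates. The $k$th group grows as the $k$th power of the signal amplitude.

Theorem 2 shows that, below threshold, the correlations alone determine the limit. Theorem 3 is a uniform version for finite samples.

## 2. MATHEMATICAL THEORY

### 2.1 Results Quoted

Let $O_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,Z)$. Let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$. For $t<T$ we have $\ell_t[A]=O_{\sqrt{t/T}}\,\ell_T[A]$, and hence $\Psi_t\le\Psi_T$. Four published results are used.

**(Q1)** (Borell [13].) If $Z,Z'$ are standard Gaussian vectors with correlation $\rho\in(0,1)$, then
$$P(Z\in A,\ Z'\in B)\ge(\gamma(A)\gamma(B))^{1/(1-\rho)}.$$

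**(Q2)** (Nelson's hypercontractivity; see [14, Ch. 5].) For $1<p<\infty$, both $\|\Pi_kf\|_p$ and $\|\Pi_kf\|_2$ are at most $C_p^k\|f\|_p$, in every dimension.

**(Q3)** (Stein [15, Ch. III].) For $1<p<\infty$, the map $\rho\mapsto O_\rho$ is real analytic on $(0,1)$ in the operator norm of $L^p(\mathbb R^\infty,\gamma)$.

**(Q4)** (Frieze and Kannan [16]; see [17, Ch. 9].) Let $W$ be a symmetric kernel on a probability space, with $|W|\le1$. There is a partition into at most $N(\varepsilon)$ sets such that, for every finite refinement $\mathcal Q$ and all $|a|,|b|\le1$,
$$\Big|\iint(W-W_{\mathcal Q})(s,s')\,a(s)b(s')\Big|\le\varepsilon.$$
Here $W_{\mathcal Q}$ is the average of $W$ over the rectangles of $\mathcal Q$.

The three lemmas needed for Theorem 1 are proved from these in Appendix A.

### 2.2 The Limit Theorem

**Theorem 1:** *Let $\mu_1,\mu_2,\dots$ be any ensembles. There are a subsequence, a pattern $(U,m,\Lambda)$ and a measurable function $\tau:U\to[0,\infty]$ with the following properties. Write $U_t=\{\tau>t\}$.*

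*(a) The correlation arrays converge in law to the array generated by the pattern.*

*(b) Almost everywhere on $U_0\times U_0$, the law $\Lambda_{uv}$ has finite cumulants $\kappa_k(u,v)$. There are functions $y_{k,i}$ on $U_0$ such that, for every $t>0$, the family $Y^t=(t^{k/2}y_{k,i})_{k,i}$ is a limit ensemble on $(U_t,m)$ with kernel*

$$K_t(u,v)=\sum_{k\ge1}\frac{t^k}{k!}\,\kappa_k(u,v)=\ln\int e^{tr}\Lambda_{uv}(dr). \tag{2.1}$$

*(c) Let $\Psi_{\infty,t}$ be the curve (1.2) for $X=\ell^{Y^t}$. For all $t>0$ and $0<\alpha\le1$, every limit point of $\Psi_{n,t}(\alpha)$ lies between $\Psi_{\infty,t}(\alpha)-m\{\tau=t\}$ and $\Psi_{\infty,t}(\alpha)$. If $m\{\tau=t\}=0$, which excludes only countably many $t$, then $\ell_{n,t}\to\ell^{Y^t}$ in law.*

*(d) If the sequence is below threshold at $t$, then $\tau>t$ almost everywhere.*

**Proof:**

**1) Labels and thresholds.** Conditioning $\mu_n$ on a ball of probability at least $1-1/n$ changes every $\ell_{n,t}$ by at most $2/n$ in $L^1$. It does not change the limits of arrays. We may therefore assume that each $\mu_n$ has bounded support.

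For rational $T>0$ and integer $L\ge2$, let

$$G_n(T,L)=\big\{s:\ P\big(\ell_{n,T}(\sqrt T s+Z)\le L\big)\ge1/L\big\}. \tag{2.2}$$

Apply Lemma 2 to these sets. It gives a subsequence, a pattern on $U=\{0,1\}^{\mathbb N}$, and labels $u_n(s)\in U$, such that the labels and correlations converge jointly to those of the pattern. This proves (a). Moreover $G_n(T,L)=u_n^{-1}U(T,L)$, where $U(T,L)$ is the set on which one particular coordinate equals one. Define

$$\tau(u)=\sup\{T:\ u\in U(T,L)\text{ for some }L\},\qquad \sup\emptyset=0.$$

Under (1.3), Lemma 1(c) gives $m(U(T,L))\to1$ as $L\to\infty$ for some rational $T>t$. This proves (d).

Call a subset of $U$ *elementary* if it depends on finitely many coordinates. Write $\ell_{n,t}[V]$ for $\ell_{n,t}[u_n^{-1}V]$. Each $U_t$ is an increasing union of elementary sets. An elementary $V\subset U_t$ is compact, so it is covered by finitely many $U(T,L)$ with $T>t$. Hence $V\subset U_{t'}$ for some $t'>t$. For $t>0$, Lemma 1(a) also gives

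$$\sup_n\|\ell_{n,t}[V]\|_p<\infty\quad\text{for some }p>1. \tag{2.3}$$

Let $V\subset U_0$ be elementary. For small $\delta>0$, the same lemma bounds $\|\ell_{n,\delta}[V]\|_2^2$ uniformly in $n$. This number is the integral of $e^{\delta\langle s,s'\rangle}$ over pairs of signals with labels in $V$. Every power of $\langle s,s'\rangle$ has a nonnegative integral over these pairs, namely the squared norm of a moment tensor. So the integral of $e^{\delta|\langle s,s'\rangle|}$ is also bounded. Two facts follow.

- By Fatou's lemma, $\int e^{\delta|r|}\Lambda_{uv}(dr)$ is integrable on $V\times V$. Thus the moments and cumulants of $\Lambda_{uv}$ belong to $L^q(V\times V)$ for all $q<\infty$.
- By uniform integrability, the expectation of any polynomial in the $R_{ij}$ converges to its value in the pattern, provided each label involved is restricted to an elementary subset of $U_0$.

Put $c_k=\kappa_k/k!$. Let $\mathcal P_r$ be the partition of $U$ by the first $r$ coordinates, with null cells ignored. A *step function* is a finite linear combination of indicators of elementary subsets of $U_0$.

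**2) Each cumulant kernel is positive semidefinite.** Fix $k$. Choose numbers $\lambda_1,\dots,\lambda_k$ such that $\sum_j\lambda_jj^e$ equals one for $e=1$ and zero for $e=2,\dots,k$. Let $V\subset U_0$ be elementary, and take $r$ so large that $V$ is a union of cells of $\mathcal P_r$. To a cell $C\subset V$ attach the tensor

$$\sum_{j=1}^k\lambda_j\,E(S_1+\dots+S_j)^{\otimes k},$$

where the $S_a$ are drawn independently from $\mu_n$ conditioned on having label in $C$. The inner product of the tensors of $C$ and $C'$ is

$$\sum_{j,j'}\lambda_j\lambda_{j'}\,E\Big(\sum_{a\le j,\ b\le j'}\langle S_a,S'_b\rangle\Big)^k. \tag{2.4}$$

As $n\to\infty$, this converges to a positive semidefinite matrix. Regard the limit as a kernel $\Gamma_r$ on $V\times V$.

The value $\Gamma_r(u,v)$ is the mean of a fixed polynomial in the moments of the laws $\Lambda_{u_av_b}$. Here the $u_a$ are drawn from the cell of $u$, and the $v_b$ from the cell of $v$. If $(u,v)$ is distributed as $m\otimes m$, so is each $(u_a,v_b)$. For any moment $M(u,v)$ of $\Lambda_{uv}$, therefore,

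$$\|M(u_a,v_b)-M(u,v)\|_q\le2\|M-M_{\mathcal P_r}\|_q\longrightarrow0\qquad(r\to\infty).$$

By Hölder's inequality, $\Gamma_r$ converges in $L^1(V\times V)$ to (2.4) with the $jj'$ correlations replaced by independent variables of law $\Lambda_{uv}$.

The $k$th moment of a sum of $N$ such variables is a polynomial in $N$ of degree at most $k$. Its constant term is zero and its linear coefficient is $\kappa_k(u,v)$. Take $N=jj'$. By the choice of the $\lambda_j$, the limit of $\Gamma_r$ is exactly $\kappa_k$. Hence $\iint\psi(u)c_k(u,v)\psi(v)\,dm\,dm\ge0$ for every step function $\psi$.

**3) A Gaussian model for the Hermite components.** Identities between series in $z$ are read coefficient by coefficient. For elementary $A\subset U_0$, write

$$F^n(A;z)=\int_{u_n(s)\in A}e^{z\langle s,Z\rangle-z^2|s|^2/2}\,\mu_n(ds)=\sum_kz^kF^n_k(A).$$

Then $\Pi_k\ell_{n,t}[A]=t^{k/2}F_k^n(A)$. Gaussian integration and step 1 give

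$$\begin{aligned}E\prod_{a=1}^qF^n(A_a;z_a)&=E\Big[\prod_a\mathbf 1\{u_n(S_a)\in A_a\}\ \exp\sum_{a<b}z_az_bR_{ab}\Big]\\&\longrightarrow\int_{A_1\times\dots\times A_q}\exp\Big(\sum_{a<b}\sum_k(z_az_b)^kc_k(u_a,u_b)\Big)\,dm^{\otimes q}.\end{aligned} \tag{2.5}$$

By step 2 there are centered jointly Gaussian variables $g_k(\psi)$, linear in the step function $\psi$ and independent for different $k$, with

$$Eg_k(\psi)g_k(\psi')=\iint\psi(u)c_k(u,v)\psi'(v)\,dm\,dm.$$

The Gram–Schmidt process gives step functions $\psi_{k,i}$ such that the variables $\xi_{k,i}=g_k(\psi_{k,i})$ are orthonormal and span all the $g_k(\psi)$. Define

$$y_{k,i}(u)=\int c_k(u,v)\psi_{k,i}(v)\,m(dv),\qquad\text{so that}\qquad Eg_k(\psi)\xi_{k,i}=\int\psi\,y_{k,i}\,dm. \tag{2.6}$$

These functions lie in every $L^q$ on every elementary subset of $U_0$.

For a cell $C\subset U_0$ put $g_C(z)=\sum_kz^kg_k(\mathbf 1_C)/m(C)$. For large $r$, set

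$$F^{(r)}(A;z)=\sum_{C\in\mathcal P_r,\ C\subset A}m(C)\exp\Big(g_C(z)-\tfrac12Eg_C(z)^2\Big).$$

The mixed moments of these series, for equal or unequal values of $r$, are given by the last line of (2.5) with each $c_k$ averaged over rectangles of cells. Those averages converge to $c_k$ in every $L^q$. So each coefficient $F_k^{(r)}(A)$ is Cauchy in $L^2$ and bounded in every $L^q$. It therefore converges in every $L^q$ to a variable $F_k(A)$. The series $F(A;z)=\sum_kz^kF_k(A)$ have exactly the moments in the last line of (2.5).

Let $P$ be a polynomial in finitely many of the $\xi_{k,i}$. The Gaussian shift formula and (2.6), followed by $r\to\infty$, give

$$E\big[F(A;z)P(\xi)\big]=\int_AE\,P\big((\xi_{k,i}+z^ky_{k,i}(u))_{k,i}\big)\,m(du). \tag{2.7}$$

The right side is a polynomial in $z$.

**4) The Hermite components converge in law.** Convergence of moments is not enough here, because polynomials in Gaussian variables need not be determined by their moments.

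Let $F'=(F'_k(A))$ be a subsequential limit in law of the countable family $(F^n_k(A))$. By (2.5), it has the same mixed moments as $F$. Let $\mathcal A$ be the closure of the polynomials in $F$ under convergence in all $L^q$. It is an algebra. The map $P(F)\mapsto P(F')$ preserves all even norms. It is therefore well defined, and it extends to a continuous algebra homomorphism $\theta$ on $\mathcal A$ which preserves expectations.

Every $g_k(\mathbf 1_A)$ belongs to $\mathcal A$. Indeed, $F_k^{(r)}(A)-g_k(\mathbf 1_A)$ is a polynomial in the $g_j(\mathbf 1_C)$ with $j<k$. By induction on $k$ it lies in $\mathcal A$, and so does its limit $F_k(A)-g_k(\mathbf 1_A)$.

The family $\theta g$ has the mixed moments of the Gaussian family $g$, and hence the same law. Each $F_k(A)$ is a limit of polynomials in $g$. Its image $F'_k(A)$ is the limit of the same polynomials in $\theta g$. Thus $F'$ and $F$ have the same law, and $F^n\to F$ in law.

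**5) From the components to the likelihood ratio.** The variance of $\ell_{n,t}$ may be unbounded, so its Hermite series cannot simply be truncated. We use a summation method instead.

Let $t>0$, and let $V\subset U_t$ be elementary. Choose $t'>t$ with $V\subset U_{t'}$. By (2.3), $B=\sup_n\|\ell_{n,t'}[V]\|_p$ is finite for some $p>1$. Apply Lemma 3 with $\rho=\sqrt{t/t'}$. For each $\varepsilon>0$ it gives numbers $b_k^\varepsilon$, independent of $n$ and zero for large $k$, such that

$$\Big\|\ell_{n,t}[V]-\sum_kb_k^\varepsilon F^n_k(V)\Big\|_p\le B\varepsilon,\qquad \lim_{\varepsilon\to0}b_k^\varepsilon=t^{k/2}. \tag{2.8}$$

Put $X_\varepsilon=\sum_kb_k^\varepsilon F_k(V)$. Step 4 and Fatou's lemma give $\|X_\varepsilon-X_{\varepsilon'}\|_p\le B(\varepsilon+\varepsilon')$. Hence $X_\varepsilon$ converges in $L^p$ to a function $X_V$ of $\xi$. By (2.8) and step 4, $\ell_{n,t}[V]\to X_V$ in law. In particular $X_V\ge0$.

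For a polynomial $P$, only finitely many of the numbers $E[F_k(V)P(\xi)]$ are nonzero, by (2.7). Therefore

$$E[X_VP(\xi)]=\sum_kt^{k/2}E[F_k(V)P(\xi)]=\int_VE\,P(\xi+Y^t(u))\,m(du). \tag{2.9}$$

Since $X_V\in L^p$, the finite-dimensional marginals of the measure $X_V\gamma$ have all exponential moments. They are thus determined by their moments. So $X_V$ is the density of $\int_V\mathrm{Law}(\xi+Y^t(u))\,m(du)$.

As $V$ increases to $U_t$, these densities increase to a density $\ell^{Y^t}$, and $E(\ell^{Y^t}-X_V)=m(U_t\setminus V)$.

**6) The kernel.** Apply step 5 at the scale $t'$, and take $P=\xi_a\xi_b-\delta_{ab}$ in (2.9), where $a$ and $b$ stand for pairs $(k,i)$. By (Q2), the second Hermite component of the density is square integrable. Hence

$$\sum_{a,b}\Big(\int_VY^{t'}_aY^{t'}_b\,dm\Big)^2<\infty.$$

For a finite index set $I$, the squared $L^2(V\times V)$ norm of $\sum_{a\in I}Y_a^{t'}(u)Y_a^{t'}(v)$ is this sum restricted to $a,b\in I$. So the series converges unconditionally in $L^2(V\times V)$, and all its subseries have norm at most one constant $C$.

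By (2.6) and Parseval's identity, $\sum_iy_{k,i}(u)y_{k,i}(v)$ and $c_k(u,v)$ have the same integrals against products of step functions on $V$. They are therefore equal. It follows that $\|c_k\|_{L^2(V\times V)}\le C(t')^{-k}$, and that $Y^t$ has kernel $\sum_kt^kc_k$.

The bound also shows that $\sum_kc_k(u,v)z^k$ converges for $|z|<t'$ at almost every $(u,v)\in V\times V$. Its exponential is the moment series of $\Lambda_{uv}$, which thus converges in the same disc. The even terms show that $\int\cosh(tr)\,\Lambda_{uv}(dr)$ is finite. So the moment series at $z=t$ sums to $\int e^{tr}\Lambda_{uv}(dr)$. This proves (b).

**7) The remaining signals.** Take a rational $T\in(0,t)$, an integer $L\ge2$, and an elementary $V\subset U_t$. A signal whose label is outside $V$ either lies outside $G_n(T,L)$ or has its label in $U(T,L)\setminus V$. Lemma 1(b) controls the first kind. For the second kind, recall that $\tau\ge T$ on $U(T,L)$. Hence, for each $\beta>0$,

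$$\begin{aligned}0&\le E\min(\ell_{n,t},\beta)-E\min(\ell_{n,t}[V],\beta)\\&\le\frac{2(1+\beta)}L+m\{T\le\tau\le t\}+m(U_t\setminus V)+o(1).\end{aligned}$$

Let $n\to\infty$, and then $L\to\infty$, $T\uparrow t$ and $V\uparrow U_t$. Every limit point of $E\min(\ell_{n,t},\beta)$ lies between $E\min(\ell^{Y^t},\beta)$ and that number plus $m\{\tau=t\}$.

These functions of $\beta$ are 1-Lipschitz, and the infimum in (1.2) may be restricted to $\beta\le1/\alpha$. This gives the bounds in (c). Finally, the variables $\ell_{n,t}$ are tight, and the function $\beta\mapsto E\min(X,\beta)$ determines the law of $X$. This gives convergence in law when $m\{\tau=t\}=0$. ∎

### 2.3 Evaluation of a Receiver from Cross Correlations

The labels in Theorem 1 come from a compactness argument. Below threshold, any convenient labels may be used in their place.

**Theorem 2:** *Let $\mu_n$ be below threshold at $t$. Suppose its correlation arrays converge in law, and let $(U,m,\Lambda)$ be any pattern generating the limit. Define $K_t$ by (1.5). Then there is a limit ensemble $Y$ of mass one whose correlation array has the law of $(K_t(u_i,u_j))_{i<j}$. For every such $Y$, along the whole sequence,*

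$$\ell_{n,t}\to\ell^Y\ \text{ in law},\qquad \Psi_{n,t}\to\Psi_{\ell^Y}\ \text{ uniformly on }[0,1].$$

**Proof:** Every subsequence has a further subsequence to which Theorem 1 applies, with $\tau>t$ almost everywhere. The pattern obtained there generates the same array as the given one. By Lemma 4 of Appendix B, the two patterns give the same law to $(K_t(u_i,u_j))_{i<j}$. By Lemma 5, this law determines the law of $\ell^Y$. All subsequences thus have the same limit.

The curves $\Psi_{n,t}$ are increasing and converge pointwise. Their limit is continuous on $[0,1]$, since $E\ell^Y=1$. The convergence is therefore uniform. ∎

**Theorem 3:** *Fix $0<t<T$, $\varepsilon>0$, and a function $\omega$ with $\omega(\alpha)\to0$ as $\alpha\downarrow0$. Let $\mathcal C$ be the class of all ensembles, in all finite dimensions, for which $\Psi_T\le\omega$. There are an integer $k$ and a rule assigning a curve $\hat\Psi$ to the correlations $(R_{ij})_{i<j\le k}$, both depending only on $t,T,\omega,\varepsilon$, such that for every ensemble in $\mathcal C$,*

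$$P\Big(\sup_\alpha|\hat\Psi(\alpha)-\Psi_t(\alpha)|\le\varepsilon\Big)\ge1-\varepsilon.$$

**Proof:** The argument is modelled on parameter testing for dense graphs [17]. Arrays with entries in $[-\infty,\infty]$ form a compact space. Choose continuous functions $h_j$ on it, each depending on finitely many entries, which are dense in the unit ball of the continuous functions. Put

$$D(\mu,\mu')=\sum_j2^{-j}\,|E_\mu h_j-E_{\mu'}h_j|.$$

There is a $\delta>0$ such that two members of $\mathcal C$ with $D\le\delta$ have curves $\Psi_t$ within $\varepsilon$ of each other. Otherwise there would be two sequences in $\mathcal C$ with $D(\mu_n,\mu_n')\to0$ and curves more than $\varepsilon$ apart. Along a subsequence their arrays would have a common limit, contrary to Theorem 2.

The class $\mathcal C$ is totally bounded under $D$. Choose a finite $\delta/3$-net in it. Estimate the first several numbers $E_\mu h_j$ by averaging over disjoint groups of sample signals, and estimate the others by zero. By Chebyshev's inequality, a sample size depending only on $\delta$ and $\varepsilon$ makes the weighted error at most $\delta/3$ with probability at least $1-\varepsilon$.

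Let $\hat\Psi$ be the curve of the net element nearest to the estimate. On that event, this element is within $\delta$ of $\mu$. ∎

## 3. SPECIAL CASES

### 3.1 Independent Correlations

Suppose the sequence is below threshold at $t$, and the $R_{ij}$ become independent with a common law $\Lambda$. The kernel is then the constant

$$d=\ln\int e^{tr}\Lambda(dr). \tag{3.1}$$

This is also the kernel of an exactly known signal with $2E/N_0=d$. By Theorem 2, the limit is the normal curve of [1] with index $d$.

The index proposed in Section 4.7 of [1] is $\ln E\ell_t^2=\ln Ee^{tR_{12}}$. In (3.1), the limit in law is taken before the exponential moment. Section 3.4 shows that the order matters.

### 3.2 Ensembles with a Symmetry Group

**Theorem 4:** *Let each $\mu_n$ be the invariant probability on an orbit of a compact group of orthogonal transformations. Then $\tau$ in Theorem 1 may be taken constant. Along the subsequence, $\Psi_{n,t}(\alpha)\to1$ whenever $t>\tau$ and $\alpha>0$.*

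*Suppose also that every nonzero invariant subspace of $L^2(\mu_n)$ orthogonal to the constants has dimension at least $D_n$, where $D_n\to\infty$. Then for every $t<\tau$ the limit is the normal curve with index (3.1).*

**Proof:** The sets (2.2) are invariant, so each has probability zero or one. Hence $\tau$ is almost everywhere constant, and the first assertion follows from Theorem 1(c).

Let $f$ be continuous on $[-\infty,\infty]$, with $|f|\le1$. Consider the operator on $L^2(\mu_n)$ with kernel $f(\langle s,s'\rangle)-Ef(R_{12})$. It commutes with the group and annihilates constants. Its Hilbert–Schmidt norm is at most one. Each nonzero eigenvalue has multiplicity at least $D_n$, so the trace of its fourth power is at most $1/D_n$.

That trace is the expectation of a product involving $R_{12},R_{23},R_{34},R_{14}$. It converges to the corresponding trace for the centered kernel $\int f\,d\Lambda_{uv}$, which must therefore vanish. Thus $\Lambda_{uv}$ is almost everywhere constant. For $t<\tau$, Theorem 1 and Lemma 5 give the normal curve. ∎

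### 3.3 Signals of Unknown Starting Time

Arrange $n$ time slots on a circle of length one. Let the signal occupy $M=\lfloor wn\rfloor$ consecutive slots, where $0<w\le\frac12$, with a uniformly distributed starting point. For starting points $u$ and $v$, the fraction of slots in common tends to

$$h(u,v)=\big(1-\mathrm{dist}(u,v)/w\big)_+.$$

Table I lists two ensembles of this kind.

**TABLE I**

| Signal | $\Lambda_{uv}$ | Bound on $E\ell_{n,T}^2$ | Kernel $K_t$ |
|---|---|---|---|
| Pulses of independent uniform phase, each of squared norm $c/\sqrt M$ | Normal, mean $0$, variance $c^2h/2$ | $e^{T^2c^2/4}$ | $t^2c^2h/4$, for $t>0$ |
| The matrix $xx^{\mathsf T}/\sqrt{2M}$, where $x$ has independent random signs in the occupied slots and zeros elsewhere | Law of $h\chi_1^2/2$ | $(1-T)^{-1/2}$, for $T<1$ | $-\frac12\ln(1-th)$, for $t<1$ |

Given the starting points, the contributions of different slots are independent. Within a slot, the contributions to different pairs of signals are uncorrelated. The multivariate central limit theorem, applied to the $R_{ij}$ in the first case and to the $\langle x_i,x_j\rangle/\sqrt M$ in the second, gives the patterns.

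The first moment bound follows from $I_0(z)\le e^{z^2/4}$. The second follows from $\cosh z\le e^{z^2/2}$ and the identity $e^{a^2/2}=Ee^{ag}$ for a standard Gaussian $g$.

Both kernels are continuous, stationary and positive semidefinite, so their Fourier series define limit ensembles. By Theorem 2,

$$\ell_{n,t}\longrightarrow\int_0^1\exp\Big(X(u)-\tfrac12K_t(u,u)\Big)\,du\quad\text{in law},$$

where $X$ is a centered Gaussian process with covariance $K_t$.

At $t=1$, the incoherent pulse train thus has the same limiting curve as a single known rectangular pulse of unknown starting time. The value of $2E/N_0$ for that pulse is $c^2/4$, which is the index in Eq. (4.72) of [1].

Neither limit is log-normal. A log-normal variable of mean one satisfies $E\ell^3=(E\ell^2)^3$. Here $E\ell^2$ is one eigenvalue of the positive semidefinite kernel $e^{K_t}$, while $E\ell^3$ is the sum of the cubes of all its eigenvalues. More than one of these is nonzero, because $K_t$ is not constant.

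### 3.4 Orthogonal Signals and the Exceptional Energies

Take $M$ equally likely orthogonal signals of norm $\sqrt{2\ln M}+c$. As $M\to\infty$, each $R_{ij}$ tends to zero in probability. With probability tending to one, no normalized correlator output exceeds $\sqrt{2\ln M}$. Truncating at that level and computing two moments gives the known limits in probability (compare [11]):

$$\ell_t\to1\quad(t<1),\qquad \ell_1\to\Phi(-c),\qquad \ell_t\to0\quad(t>1),$$

where $\Phi$ is the standard normal distribution function.

The limit at $t=\tau=1$ depends on $c$, so the exceptional energies in Theorem 1 cannot be dispensed with. Rescaling the signals moves $\tau$ without changing the pattern, so the pattern does not determine $\tau$. Finally, for $\frac12<t<1$ the index $\ln E\ell_t^2$ tends to infinity, whereas (3.1) gives the correct value zero.

## 4. CONCLUSIONS

For an arbitrary sequence of ensembles in white Gaussian noise, along a subsequence and apart from countably many energies, the evaluation of the optimum receiver divides into two problems. The first is to decide which signals are above threshold, and it is not solved here. The second is to find the operating characteristic once that is known, and Eq. (1.5) solves it.

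The proof also bears on receiver design. In the class of Theorem 3, Lemmas 1 and 3 approximate the likelihood ratio in $L^1$, to any given accuracy, by a weighted sum of boundedly many Hermite components. A set of signals of small probability is discarded first. The weights are the same for every ensemble in the class.

## APPENDIX A

This appendix contains the lemmas used for Theorem 1. Part (a) of the first adapts the use of reverse hypercontractivity by Nagda and Wein [6] and by Zheng and Wang [7].

**Lemma 1:** *For an ensemble $\mu$, a scale $T>0$ and $L\ge2$, let $G$ be the set (2.2) and let $H$ be its complement.*

*(a) If $t<T$ and $1\le p<\sqrt{T/t}$, then $\|\ell_t[G]\|_p$ is bounded in terms of $L$, $p$ and $t/T$ alone.*

*(b) If $t\ge T$, then $E\min(\ell_t[H],1)\le2/L$.*

*(c) $\mu(H)\le2\Psi_T(1/L)$.*

**Proof:** (a) Put $\rho=\sqrt{t/T}$ and $X=\sqrt T s+Z$. Put $X'=\rho X+\sqrt{1-\rho^2}\,Z'$, with $Z'$ an independent copy of $Z$. For a Borel set $A$ let $a(s)=P(X'\in A)$. If $s\in G$, then (Q1) gives

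$$\big(a(s)/L\big)^{1/(1-\rho)}\le P\big(\ell_T(X)\le L,\ X'\in A\big).$$

When $s$ is drawn from $\mu$, the vector $X$ has density $\ell_T$ with respect to $\gamma$. The passage from $X$ to $X'$ preserves $\gamma$. So the right side has $\mu$-integral at most $L\gamma(A)$. By Hölder's inequality,

$$\int_A\ell_t[G]\,d\gamma=\int_Ga\,d\mu\le L^2\gamma(A)^{1-\rho}.$$

Taking $A=\{\ell_t[G]>y\}$ gives $\gamma(A)\le(L^2/y)^{1/\rho}$, which proves (a).

(b) By the definition of $H$, we have $E[\ell_T[H];\,\ell_T\le L]\le1/L$. Also $\gamma\{\ell_T>L\}\le1/L$. This proves (b) for $t=T$. For $t>T$, apply Jensen's inequality to $\ell_T[H]=O_{\sqrt{T/t}}\,\ell_t[H]$.

(c) The criterion $\{\ell_T>L\}$ has false alarm probability at most $1/L$. It detects each signal in $H$ with probability at least $\frac12$. ∎

The next lemma is the compactness argument of Lovász and Szegedy for graph limits [17], with extra sets carried along.

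**Lemma 2:** *Let $\mu_n$ be ensembles, each with a countable list of Borel sets of signals. There are a subsequence, a pattern on $U=\{0,1\}^{\mathbb N}$, and Borel maps $u_n$ from signals to $U$ with two properties. The indicators of the listed sets are coordinates of $u_n$, at positions independent of $n$. The family $(u_n(S_i),\langle S_i,S_j\rangle)_{i<j}$ converges in law to the family $(u_i,R_{ij})_{i<j}$ of the pattern.*

**Proof:** Let $\mathcal F$ be a countable dense subset of the unit ball of $C[-\infty,\infty]$. Apply (Q4) to $f(\langle s,s'\rangle)$ for every $f\in\mathcal F$ and every $\varepsilon=1/j$. Pad each partition with empty sets, so that its size does not depend on $n$. Let the coordinates of $u_n$ be the indicators of all these cells and of the listed sets.

By compactness, $(u_n(S_1),u_n(S_2),\langle S_1,S_2\rangle)$ converges in law along a subsequence. In the limit the two labels are independent, with a common law $m$. Let $\Lambda$ be a symmetric version of the conditional law of the third coordinate.

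Consider the expectation of $\prod_i\mathbf 1\{u_n(S_i)\in A_i\}\prod_{i<j}f_{ij}(\langle S_i,S_j\rangle)$, with finitely many elementary $A_i$ and with $f_{ij}\in\mathcal F$. Replace the kernels, one at a time, by their averages over the partition $u_n^{-1}\mathcal P_r$. Once the other signals are fixed, the other factors have the form $a(S_i)b(S_j)$. By (Q4), the total error tends to zero as $r\to\infty$, uniformly in $n$.

For fixed $r$ the resulting expression is a finite sum. As $n\to\infty$, it converges to the same sum formed from the $\mathcal P_r$-averages of $\int f_{ij}\,d\Lambda_{uv}$. Letting $r\to\infty$ gives the expectation in the pattern, by martingale convergence. ∎

**Lemma 3:** *Let $1<p<\infty$, $0<\rho<1$ and $\varepsilon>0$. There are numbers $a_k$, zero for large $k$, such that in every dimension*

$$\Big\|O_\rho f-\sum_ka_k\Pi_kf\Big\|_p\le\varepsilon\|f\|_p.$$

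*Moreover $|a_k-\rho^k|\le\varepsilon$ for every $k$.*

**Proof:** It suffices to work on $\mathbb R^\infty$. Let $\mathcal S$ be the closed span of the $\Pi_k$ in operator norm. By (Q2), $O_\rho=\sum_k\rho^k\Pi_k$ lies in $\mathcal S$ when $\rho<1/C_p$.

Let $\phi$ be a continuous linear functional vanishing on $\mathcal S$. By (Q3), $\phi(O_\rho)$ is analytic on $(0,1)$. It vanishes for small $\rho$, and hence for all $\rho$. The Hahn–Banach theorem gives $O_\rho\in\mathcal S$. For the last assertion, take $f$ to be a Hermite polynomial of degree $k$. ∎

## APPENDIX B

This appendix shows that the limit does not depend on how it is represented. The two lemmas are forms of known uniqueness results for exchangeable arrays [17, 18] and for multiplicative chaos [9]. Proofs are included for the forms needed here.

**Lemma 4:** *The law of the array generated by a pattern determines the law of $(\Lambda_{u_iu_j})_{i<j}$.*

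**Proof:** Let $f$ be continuous with $|f|\le1$, and put $W(u,v)=\int f\,d\Lambda_{uv}$. For $r\ge2$, average the product

$$f(R_{1j_1})f(R_{j_1j_2})\cdots f(R_{j_{r-1}2})$$

over distinct indices in $\{3,\dots,N\}$, with $R_{ji}=R_{ij}$. Given $u_1$ and $u_2$, terms with disjoint index sets are independent. So the average converges in $L^2$ to the $r$th iterated kernel of $W$ at $(u_1,u_2)$.

The operator $W-W(I-W^2)^j$ is a linear combination of these iterates. By the spectral theorem it converges to $W$ in Hilbert–Schmidt norm as $j\to\infty$. Thus $W(u_1,u_2)$ is a limit of functions of the array which do not depend on the pattern. The same holds for every pair of indices and for a countable dense family of $f$. ∎

**Lemma 5:** *Let $Y$ and $Y'$ be limit ensembles of mass one whose correlation arrays have the same law. Then $\ell^Y$ and $\ell^{Y'}$ have the same law.*

**Proof:** Draw one array. Then draw the two label sequences $(u_i)$ and $(u'_i)$ independently from their conditional laws given that array. The pairs $(u_i,u_i')$ are exchangeable. By de Finetti's theorem, there is a coupling $\pi$ of $m$ and $m'$ for which $K(u,v)=K'(u',v')$ holds $\pi\otimes\pi$-almost everywhere. We may thus suppose that the two ensembles have the same label space, the same kernel and the same sets $V_j$.

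For $\psi\in\bigcup_jL^2(V_j)$, put $J\psi=(\int\psi Y_a\,dm)_a$. Then $\langle J\psi,J\psi'\rangle=\langle\psi,K\psi'\rangle$. So $J$ is bounded from each $L^2(V_j)$ into the square-summable sequences, and its adjoint is $e\mapsto\sum_ae_aY_a$.

Choose $\psi_i$ so that the vectors $e_i=J\psi_i$ form an orthonormal basis of the closure of the range of $J$. This requirement involves only $K$. Complete the $e_i$ to an orthonormal basis, and use that basis as new coordinates for the receiver input. Under noise alone, the new coordinates are independent standard Gaussians and generate the same events up to null sets. By absolute continuity, they are also defined under signal plus noise.

The signal component along $e_i$ is $J^*J\psi_i=K\psi_i$. Its component along each added basis vector is zero. Hence $\ell^Y$ has the law of the likelihood ratio for the signal $(K\psi_i(u))_i$, and the same is true of $\ell^{Y'}$. ∎

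## BIBLIOGRAPHY

**On the Distribution of the Likelihood Ratio:**

1. Peterson, W. W., and Birdsall, T. G., *The Theory of Signal Detectability*, Parts I and II, Technical Report 13, Electronic Defense Group, University of Michigan, 1953.

2. Aizenman, M., Lebowitz, J. L., and Ruelle, D., "Some Rigorous Results on the Sherrington–Kirkpatrick Spin Glass Model," *Comm. Math. Phys.*, Vol. 112, 1987.

3. El Alaoui, A., Krzakala, F., and Jordan, M. I., "Fundamental Limits of Detection in the Spiked Wigner Model," arXiv:1806.09588.

   A normal limit is proved up to the threshold for spikes with independent, identically distributed, bounded entries. The threshold is also located.

4. Banerjee, D., and Ma, Z., "Asymptotic Normality and Analysis of Variance of Log-Likelihood Ratios in Spiked Random Matrix Models," preprint, 2018.

5. Choo, H., Han, Y., and Lee, J. O., "Universality of the Fluctuations of the Free Energy in Generalized Sherrington–Kirkpatrick Models and the Log Likelihood Ratio in Spiked Wigner Models," arXiv:2605.07050.

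6. Nagda, A., and Wein, A. S., "From Weak to Strong Testing in Gaussian Models," arXiv:2609.36050.

   Their dichotomy also covers receivers of limited running time, which are not treated here.

7. Zheng, Z., and Wang, Y., "Adaptive Minimax Detection of Heterogeneous Gaussian Blocks," arXiv:2612.47594.

   Theorem 2 compares affinity with a second moment at half amplitude.

**On Multiplicative Chaos and Disordered Systems:**

8. Kahane, J.-P., "Sur le chaos multiplicatif," *Ann. Sci. Math. Québec*, Vol. 9, 1985.

9. Shamov, A., "On Gaussian Multiplicative Chaos," arXiv:1407.4418.

   The limit ensembles of Section 1.4 are essentially his randomized shifts.

10. Caravenna, F., Sun, R., and Zygouras, N., "Polynomial Chaos and Scaling Limits of Disordered Systems," arXiv:1312.3357.

    Partition functions are studied degree by degree, assuming that rescaled correlation functions converge.

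11. Bovier, A., Kurkova, I., and Löwe, M., "Fluctuations of the Free Energy in the REM and the p-Spin SK Models," *Ann. Probab.*, Vol. 30, 2002.

12. Herry, R., Malicet, D., and Poly, G., "Limit Distributions for Polynomials with Independent and Identically Distributed Entries," preprint, 2024.

    Limits of Gaussian polynomials of bounded degree are shown to be Gaussian polynomials. Steps 3 and 4 above identify the limit for the Hermite components of a likelihood ratio.

**On Mathematical Methods:**

13. Borell, C., "Positivity Improving Operators and Hypercontractivity," *Math. Z.*, Vol. 180, 1982.

14. Janson, S., *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

15. Stein, E. M., *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

16. Frieze, A., and Kannan, R., "Quick Approximation to Matrices and Applications," *Combinatorica*, Vol. 19, 1999.

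17. Lovász, L., *Large Networks and Graph Limits*, American Mathematical Society, 2012.

18. Kallenberg, O., *Probabilistic Symmetries and Invariance Principles*, Springer, 2005, Chapter 7.
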